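# Convergence of the generalized Gauss-Seidel iteration for absolute value equations beyond H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gauss-Seidel (GGS) method for $Ax-|x|=b$, where $A$ has diagonal entries greater than one, is known to converge when $A-I$ is an $H_+$-matrix. We replace this hypothesis by a strictly weaker condition on the pair $(A,b)$, which can be tested in $O(n^4)$ arithmetic operations and implies global geometric convergence. For a class of sign patterns that we call sweep-balanced, the condition is also necessary, and we find the exact convergence factor. Necessity fails for every other irreducible sign pattern. When $A-I$ is an $H_+$-matrix, we also give a sharp parameter range, in terms of the diagonal entries, for the preconditioned method (PGGS). If $A-I$ is an M-matrix, the worst-case factor of PGGS in this range is at most that of GGS.

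*Keywords:* Absolute value equation, Gauss-Seidel iteration, M-matrix, Monotone embedding, Comparison theorem.

*AMS Subject Classification:* 65F10, 65H10, 90C33.

## 1 Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the modulus being taken componentwise. It is equivalent to the linear complementarity problem, and so covers linear and convex quadratic programs [5, 13]. Mangasarian and Meyer [13] proved that (1) is uniquely solvable when the singular values of $A$ exceed one. Later theory and algorithms are surveyed in [9].

Write $A=D-E-F$, with $D$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular. **Throughout the paper we assume that $a_i:=a_{ii}>1$ for all $i$.** Edalatpour, Hezari and Salkuyeh [6] introduced the generalized Gauss-Seidel (GGS) iteration

$$(D-E)x^{(k+1)}-|x^{(k+1)}|=Fx^{(k)}+b,\qquad k=0,1,\ldots \tag{2}$$

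They proved convergence from every initial guess when (1) is solvable and $A-I$ is an $H_+$-matrix [6, Theorem 4], and gave a second sufficient condition in the infinity norm [6, Theorem 3]. They also proposed a preconditioned variant (PGGS), and left its theoretical comparison with GGS open.

Luo et al. [11] extended both theorems to $Ax-B|x|=b$ and removed the solvability assumption. Ali and Pan [1] proposed variants of (2). For symmetric positive definite $A-I$, a related block coordinate descent method is analyzed in [12].

The global convergence theorems for (2) known to us place no condition on $b$ other than solvability. Here we obtain a criterion for the individual equation. Let $N=E+F$, and write $B^\pm=\max(\pm B,0)$ entrywise. Consider the coupled system

$$Du-|u|=N^+u-N^-l+b,\qquad Dl-|l|=N^+l-N^-u+b, \tag{3}$$

and the matrix

$$K_\infty=\begin{pmatrix}D-I-N^+&-N^-\\-N^-&D+I-N^+\end{pmatrix}.$$

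The criterion has two parts.

* **(C1)** $K_\infty$ is a nonsingular M-matrix.
* **(C2)** System (3) has exactly one solution $(u,l)$.

Our main result, Theorem 1, shows that (C1) and (C2) imply global geometric convergence of GGS. For sweep-balanced matrices (Definition 2) the converse holds too, and the convergence factor is given exactly. This class contains Z-matrices, nonnegative matrices with bipartite graph, and all five-point matrices tested in [6].

The criterion holds for *all* $b$ precisely when $A-I$ is an $H_+$-matrix, so it contains [6, Theorem 4]. For a particular $b$ it can be much weaker. Take $A=aI+C$, where $C\ge0$ has zero diagonal, and suppose that (1) has a nonpositive solution. Then the requirement $\rho(C)<a-1$ becomes $\rho(C)<\sqrt{a^2-1}$.

Two limitations should be noted. Outside the sweep-balanced class, our criterion does not subsume [6, Theorem 3] or the positive definite case. For Z-matrices, it shows that the hypothesis of [6, Theorem 4] is already necessary for global geometric convergence. We therefore treat Z-matrices separately, with a restricted initial guess.

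Embedding a system in a monotone system of twice the size is a known technique; see Enciso, Smith and Sontag [7], who credit Gouzé and Cosner. It is also known that uniqueness of a coupled fixed point gives attraction within an invariant box [3]. What we add for GGS is the explicit condition at infinity, the converse and its precise scope, the exact factor, and a finite test.

Section 2 collects the tools. Section 3 treats GGS and Section 4 treats PGGS. Worked examples follow in Section 5, and Section 6 closes the paper.

## 2 Preliminaries

Inequalities are entrywise, $\|\cdot\|$ is the infinity norm, $\rho$ is the spectral radius, and $e$ is a vector of ones. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. A Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix with nonnegative inverse. Under our standing assumption, $A-I$ is an $H_+$-matrix exactly when $D-I-|N|$ is an M-matrix.

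**Lemma 1** ([2, 15]). *Let $K$ be a Z-matrix.*

*(a) The following are equivalent: $K$ is an M-matrix; $Kv>0$ for some $v>0$; all leading principal minors of $K$ are positive. In particular, a Z-matrix that dominates an M-matrix is an M-matrix.*

*(b) If $K=M-Q$, where $M$ is an M-matrix and $Q\ge0$, then $K$ is an M-matrix if and only if $\rho(M^{-1}Q)<1$.*

*(c) If $K$ is irreducible and $0\ne Kv\ge0$ for some $v>0$, then $K$ is an M-matrix.*

**Lemma 2.** *For a Z-matrix $K$ of order $m$, one can in $O(m^3)$ operations either certify that $K$ is an M-matrix or find $d\ge0$, $d\ne0$, with $Kd\le0$.*

*Proof.* Apply Gaussian elimination without pivoting. If all pivots are positive, Lemma 1(a) applies. Otherwise let pivot $j$ be the first nonpositive one. The leading block $K_{11}$ of order $j-1$ is an M-matrix. Let $h\le0$ be the part of column $j$ above the diagonal, and put $d=(-K_{11}^{-1}h;\,1;\,0)\ge0$. The first $j-1$ entries of $Kd$ vanish, entry $j$ is the pivot, and the remaining entries are nonpositive. □

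**Lemma 3** (Wielandt; see [15, Chapter 2]). *Let $B\ge0$ be irreducible, and let $C$ be a complex matrix with $|C|\le B$. If $\rho(B)$ is an eigenvalue of $C$, then $C=\Omega B\Omega^{-1}$ for a unitary diagonal matrix $\Omega$.*

**Definition 1.** GGS *converges geometrically with factor* $\lambda\in(0,1)$ if there are $x^*$ and $c$ such that

$$\|x^{(k)}-x^*\|\le c\lambda^k\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}\in\mathbb R^n,\ k\ge0 .$$

In that case $x^*$ is the only solution of (1). The constant $c$ may depend on $A$, $b$ and $\lambda$.

**Definition 2.** The matrix $A$ is *sweep-balanced* if there are signature matrices $\Sigma_0,\Sigma_1,\ldots$ with

$$\Sigma_{k+1}E\Sigma_{k+1}\ge0,\qquad \Sigma_{k+1}F\Sigma_k\ge0\qquad(k\ge0).$$

This depends only on the off-diagonal signs. It holds for Z-matrices, with $\Sigma_k=I$, and when $E\ge0\ge F$, with $\Sigma_k=(-1)^kI$. It is preserved by $A\mapsto\Sigma A\Sigma$ for any signature matrix $\Sigma$. Hence it also holds for nonnegative matrices whose off-diagonal graph is bipartite, and for all matrices of order two.

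## 3 Convergence of the generalized Gauss-Seidel method

Put $g(x)=Dx-|x|$. Its $i$th component has slope $a_i+1$ on $(-\infty,0]$ and slope $a_i-1$ on $[0,\infty)$. Thus (2) defines a continuous map $x^{(k+1)}=T(x^{(k)})$.

To write (3) compactly, set

$$\hat B=\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix}\quad(B=D,E,F,N),\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

$$\iota(x)=(x;-x),\qquad R(u;v)=(-v;-u),\qquad \hat b=\iota(b),\qquad \hat g(z)=\hat Dz-J|z|.$$

With $z=(u;-l)$, system (3) reads

$$\Phi(z):=\hat g(z)-\hat Nz-\hat b=0 .$$

Note that $\iota(x)\le z$ means $l\le x\le u$. The involution $R$ reverses order, and its fixed points are the vectors $\iota(x)$. Define the doubled sweep $z'=\hat T(z)$ by

$$\hat g(z')=\hat Ez'+\hat Fz+\hat b. \tag{4}$$

In the index order $1,n+1,2,n+2,\ldots$, the matrix $\hat E$ is strictly lower triangular. So (4) determines the components of $z'$ successively. The fixed points of $\hat T$ are the zeros of $\Phi$.

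For a signature matrix $S$ of order $2n$, let

$$K(S)=\hat D-JS-\hat N,\qquad G(S)=(\hat D-JS-\hat E)^{-1}\hat F\ge0 .$$

Then $K(I)=K_\infty$. By Lemma 1(b), $K(S)$ is an M-matrix if and only if $\rho(G(S))<1$.

**Lemma 4.** *(a) The map $\hat T$ is order preserving and Lipschitz continuous. If $\Phi(z)\ge0$ then $\hat T(z)\le z$, and if $\Phi(z)\le0$ then $\hat T(z)\ge z$.*

*(b) We have $\hat T(\iota(x))=\iota(T(x))$ and $\Phi(Rz)=R\Phi(z)$.*

*(c) Let $\Phi(y)=0$, and let $z(t)$ be a continuous path on which $\Phi>0$. If $y\le z(t)$ for one $t$, then $y<z(t)$ for all $t$.*

*Proof.* (a) The first claim holds because $\hat E,\hat F\ge0$ and each $\hat g_i^{-1}$ is increasing and Lipschitz continuous. Let $\Phi(z)\ge0$, and suppose that the components of $z'$ computed before the $i$th do not exceed those of $z$. Then

$$\hat g_i(z_i')\le(\hat Nz+\hat b)_i\le\hat g_i(z_i),$$

so $z_i'\le z_i$. The case $\Phi(z)\le0$ is symmetric.

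(b) This follows from $\hat B\iota(x)=\iota(Bx)$, $\hat g(\iota(x))=\iota(g(x))$, $\hat BR=R\hat B$, $\hat g(Rz)=R\hat g(z)$ and $R\hat b=\hat b$.

(c) If $y\le z(t)$ and $y_i=z_i(t)$, then $\Phi_i(z(t))\le\Phi_i(y)=0$, which is impossible. So $y\le z(t)$ is equivalent to $y<z(t)$, and the set of such $t$ is both closed and open. □

**Lemma 5.** *Assume (C1), and put $z_t=K_\infty^{-1}(\hat b+te)$ for $t>\|b\|$. Then $\Phi(z_t)=te$, the map $\Phi$ has a greatest zero $\bar z<z_t$, and $\hat T^k(z_t)$ decreases to $\bar z$. Moreover, (C2) holds if and only if $\bar z=R\bar z$.*

*Proof.* Since $K_\infty^{-1}\ge0$ has no zero row, $z_t>0$, and all components of $z_t$ tend to infinity with $t$. Positivity gives $\Phi(z_t)=K_\infty z_t-\hat b=te$. By Lemma 4(c), every zero lies strictly below every $z_t$.

Also $Rz_t<0<z_t$ and $\Phi(Rz_t)=-te$. By Lemma 4(a), the sequence $\hat T^k(z_t)$ decreases and stays above $Rz_t$ and above every zero. Its limit is therefore the greatest zero. Since $R$ permutes the zeros and reverses order, $R\bar z$ is the least zero. □

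For a solution $x^*$ of (1), put $z^*=\iota(x^*)$. Let $S_*$ be the signature matrix whose $i$th diagonal entry is $1$ exactly when $z_i^*\ge0$, and set

$$\rho_*=\max\{\rho(G(I)),\ \rho(G(S_*))\}.$$

We can now state the main result.

**Theorem 1.** *Let the diagonal entries of $A$ exceed one.*

*(a) If (C1) and (C2) hold, then (1) has a unique solution, $\rho_*<1$, and GGS converges geometrically with every factor $\lambda\in(\rho_*,1)$.*

*(b) If $A$ is sweep-balanced and GGS converges geometrically with factor $\lambda$, then (C1) and (C2) hold and $\lambda\ge\rho_*$.*

*(c) If $A$ is sweep-balanced and all GGS sequences converge to the same limit, at whatever speed, then (C2) holds and $\rho(G(I))\le1$.*

*Proof.* Given a solution $x^*$, define $\Psi(w)=\hat T(z^*+w)-z^*$ for $w\ge0$. This map is order preserving and Lipschitz continuous, and $\Psi(0)=0$. The vector $w'=\Psi(w)\ge0$ satisfies

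$$\hat Dw'-J\bigl(|z^*+w'|-|z^*|\bigr)=\hat Ew'+\hat Fw .$$

The expression in parentheses equals $S_*w'$ for small $w'$, and it always differs from $w'$ by at most $2|z^*|$. Hence, for some constant $c_0$,

$$\Psi(w)=G(S_*)w\ \text{ for small }w\ge0,\qquad \|\Psi(w)-G(I)w\|\le c_0\ \text{ for all }w\ge0. \tag{5}$$

(a) By Lemma 5, $\bar z=\iota(x^*)$ for a solution $x^*$. Any $w\ge0$ satisfies $z^*+w\le z_t$ for large $t$, so $\Psi^k(w)\to0$.

If $\rho(G(S_*))\ge1$, a small nonnegative Perron eigenvector $w$ would satisfy $\Psi(w)\ge w$. Then $\Psi^k(w)\ge w$ for all $k$, a contradiction. Together with (C1), this gives $\rho_*<1$.

Fix $\lambda\in(\rho_*,1)$. Choose norms $\nu_0$ and $\nu_1$ in which $G(S_*)$ and $G(I)$, respectively, have operator norm less than $\lambda$. By (5), there are $\eta_0,\eta_1>0$ such that, for $w\ge0$,

$$\nu_0(\Psi(w))\le\lambda\nu_0(w)\ \text{ if }\nu_0(w)\le\eta_0,\qquad \nu_1(\Psi(w))\le\lambda\nu_1(w)\ \text{ if }\nu_1(w)\ge\eta_1 .$$

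The set $W=\{w\ge0:\nu_1(w)\le\eta_1\}$ lies below a single vector, whose orbit tends to zero. By monotonicity, some fixed power $\Psi^m$ maps $W$ into $\{\nu_0\le\eta_0\}$.

Thus every orbit contracts by $\lambda$ in $\nu_1$ until it enters $W$. It then makes $m$ steps controlled by the Lipschitz constant, and afterwards contracts by $\lambda$ in $\nu_0$. By equivalence of norms, $\|\Psi^k(w)\|\le c\lambda^k\|w\|$, with $c$ independent of $w$ and $k$.

Finally let $\delta=\|x^{(0)}-x^*\|$. Since $\iota(x^{(0)})\le z^*+\delta e$, Lemma 4 gives $\iota(x^{(k)}-x^*)\le\Psi^k(\delta e)$. Hence $\|x^{(k)}-x^*\|\le c\lambda^k\delta$.

(c) The common limit $x^*$ solves (1). For $\delta>0$ write $(u^{(k)};-l^{(k)})=\hat T^k(z^*+\delta e)$. Let $x^{(k)}$ and $y^{(k)}$ be the GGS sequences starting from $x^*+\delta\Sigma_0e$ and $x^*-\delta\Sigma_0e$. With $\sigma_i^k=(\Sigma_k)_{ii}$, we claim that

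$$(x_i^{(k)},y_i^{(k)})=\begin{cases}(u_i^{(k)},l_i^{(k)}),&\sigma_i^k=1,\\ (l_i^{(k)},u_i^{(k)}),&\sigma_i^k=-1.\end{cases}$$

This is true for $k=0$. We use induction in the order in which the components are computed. Suppose $\sigma_i^{k+1}=1$. By Definition 2, a nonzero $E_{ij}$ has sign $\sigma_j^{k+1}$, and a nonzero $F_{ij}$ has sign $\sigma_j^k$. Therefore

$$E_{ij}x_j^{(k+1)}=E^+_{ij}u_j^{(k+1)}-E^-_{ij}l_j^{(k+1)},\qquad F_{ij}x_j^{(k)}=F^+_{ij}u_j^{(k)}-F^-_{ij}l_j^{(k)}.$$

So $x_i^{(k+1)}$ and $u_i^{(k+1)}$ solve the same scalar equation. Likewise, $y_i^{(k+1)}$ and $l_i^{(k+1)}$ solve the same scalar equation. If $\sigma_i^{k+1}=-1$, the roles of $u$ and $l$ are exchanged. This proves the claim, and hence

$$\|\Psi^k(\delta e)\|=\max\{\|x^{(k)}-x^*\|,\ \|y^{(k)}-x^*\|\}. \tag{6}$$

It follows that $\Psi^k(w)\to0$ for all $w\ge0$. Any zero $z$ of $\Phi$ satisfies $z\le z^*+\delta e$ for large $\delta$, and iteration gives $z\le z^*$. The same argument for $Rz$ gives $z\ge z^*$. Thus (C2) holds.

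Suppose that $\rho(G(I))>1$, and let $w$ be a large nonnegative Perron eigenvector. Then $\Psi(w)\ge w$: on the support of $w$ this follows from (5), and elsewhere from $\Psi\ge0$. This contradicts $\Psi^k(w)\to0$.

(b) Part (c) gives (C2), and (6) gives $\|\Psi^k(\delta e)\|\le c\lambda^k\delta$. Fix $k$. By (5), the vector $\delta^{-1}\Psi^k(\delta e)$ tends to $G(S_*)^ke$ as $\delta\to0$, and to $G(I)^ke$ as $\delta\to\infty$. Both matrices are nonnegative, so their $k$th powers have norm at most $c\lambda^k$. Hence $\rho_*\le\lambda<1$, which includes (C1). □

The criterion takes a closed form if we specify where the solution may be positive. For $\mathcal P\subseteq\{1,\ldots,n\}$, let $S_{\mathcal P}$ be the signature matrix with entries $1$ exactly on $\mathcal P$, and put

$$K_{\mathcal P}=\begin{pmatrix}D-I-N^+&-N^-\\-N^-&D-S_{\mathcal P}-N^+\end{pmatrix},\qquad \mathcal B_{\mathcal P}=\{Ax-|x|:\ x_i\le0\text{ for }i\notin\mathcal P\}.$$

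**Corollary 1.** *Conditions (C1) and (C2) hold for all $b\in\mathcal B_{\mathcal P}$ if and only if $K_{\mathcal P}$ is an M-matrix. They hold for all $b\in\mathbb R^n$ if and only if $A-I$ is an $H_+$-matrix.*

*Proof.* Let $K_{\mathcal P}$ be an M-matrix. Then so is $K_\infty\ge K_{\mathcal P}$. Let $x^*$ be a solution with $x_i^*\le0$ for $i\notin\mathcal P$, and put $w=\bar z-z^*\ge0$. The functions $\hat g_i$ and $\hat g_{n+i}$ have slopes at least $a_i-1$. For $i\notin\mathcal P$, the function $\hat g_{n+i}$ has slope $a_i+1$ on $[-x_i^*,\infty)$. Hence

$$0=\Phi(\bar z)-\Phi(z^*)\ge K_{\mathcal P}w .$$

So $w=0$, and (C2) follows from Lemma 5. Conversely, the solution $x^*=(e+S_{\mathcal P}e)/2$ gives $K(S_*)=K_{\mathcal P}$, which is an M-matrix by Theorem 1(a).

Now take $\mathcal P=\{1,\ldots,n\}$. Then $K_{\mathcal P}$ is an M-matrix if and only if $D-I-|N|$ is one. Indeed, in Lemma 1(a) one can pass from $v$ to $(v;v)$, and from $(v_1;v_2)$ to $v_1+v_2$. In that case, for arbitrary $b$, the slope bound gives $K_{\mathcal P}(\bar z-R\bar z)\le0$, so $\bar z=R\bar z$. □

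In particular, let $A$ be sweep-balanced with $A-I$ not an $H_+$-matrix. Then geometric convergence fails for some $b$. So the convergence that Theorem 1 gives for other right-hand sides cannot follow from any hypothesis on $A$ alone.

Although (3) has $4^n$ linear pieces, (C2) can be decided by visiting at most $2n+1$ of them. As in Chandrasekaran's method for complementarity problems with Z-matrices [4], the signs change in one direction only.

**Algorithm 1.** Test of (C1) and (C2)

1. If $K_\infty$ is not an M-matrix, stop: (C1) fails. Otherwise set $z:=K_\infty^{-1}(\hat b+(\|b\|+1)e)$.
2. Let $S$ be the signature matrix with entry $1$ exactly where $z_i>0$.
3. If $K(S)$ is an M-matrix, set $d:=K(S)^{-1}\Phi(z)$ and $\bar\tau:=1$. Otherwise take $d$ from Lemma 2 and set $\bar\tau:=\infty$.
4. Set $\tau:=\min\bigl(\{\bar\tau\}\cup\{z_i/d_i:z_i>0,\ d_i>0\}\bigr)$ and $z:=z-\tau d$.
5. If $\tau<\bar\tau$, go to step 2. Otherwise report that (C2) holds if and only if $z=Rz$.

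**Theorem 2.** *Algorithm 1 decides whether (C1) and (C2) both hold, using $O(n^4)$ arithmetic operations. If they hold, it ends with $z=\iota(x^*)$.*

*Proof.* Assume (C1). We show that $\Phi(z)>0$ and $z>\bar z$ whenever step 2 is entered. Initially this is Lemma 5.

In both cases of step 3 we have $0\ne d\ge0$. For finite $t\in[0,\tau]$, we have $|z-td|=S(z-td)$, and so

$$\Phi(z-td)=\Phi(z)-tK(S)d .$$

This equals $(1-t)\Phi(z)$ in the first case and is at least $\Phi(z)$ in the second. For $t<\bar\tau$ it is positive, and Lemma 4(c) gives $z-td>\bar z$. In particular, $\tau$ is finite.

If $\tau<\bar\tau$, both properties persist and the number of positive components of $z$ drops. If $\tau=\bar\tau=1$, the new vector is a zero of $\Phi$ that dominates $\bar z$, so it equals $\bar z$. There are at most $2n+1$ passes, each of cost $O(n^3)$. Lemma 5 justifies step 5. □

Among irreducible sign patterns, the class in Theorem 1(b) cannot be enlarged. Related phase conditions arise for the linear Gauss-Seidel method on general H-matrices [16].

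**Theorem 3.** *Let $A$ be irreducible and not sweep-balanced. Then there is a matrix with the same sign pattern and diagonal entries greater than one for which (C1) fails, although GGS converges geometrically for every $b$.*

*Proof.* Scale $N=E+F$ so that $\rho(|N|)=1$. Suppose that $(I-E)^{-1}F$ has an eigenvalue $1/\zeta$ with $|\zeta|\le1$. Then $1$ is an eigenvalue of $E+\zeta F$. By Lemma 3, $E+\zeta F=\Omega|N|\Omega^{-1}$ with $\Omega=\operatorname{diag}(\omega_i)$ unitary. Thus

$$\omega_i=\operatorname{sign}(E_{ij})\,\omega_j\ \text{ if }E_{ij}\ne0,\qquad \omega_i=\zeta\operatorname{sign}(F_{ij})\,\omega_j\ \text{ if }F_{ij}\ne0 .$$

Multiply $\Omega$ by a unimodular scalar so that none of the countably many numbers $\zeta^{-k}\omega_i$ is purely imaginary. The matrices $\Sigma_k=\operatorname{diag}(\operatorname{sign}\operatorname{Re}(\zeta^{-k}\omega_i))$ then satisfy Definition 2, a contradiction. Hence $\rho((I-E)^{-1}F)<1$.

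By continuity, $H=(I-\tau E)^{-1}\tau F$ has $\rho(H)<1$ for some $\tau>1$. For the matrix $t(I-\tau N)$ with $t>1$, the GGS map satisfies

$$T(x)-T(y)=(I-t^{-1}\Theta-\tau E)^{-1}\tau F(x-y),$$

where $\Theta$ is diagonal, depends on $x$ and $y$, and $|\Theta|\le I$. These matrices tend to $H$ uniformly as $t\to\infty$. So for large $t$, the map $T$ is a contraction in a suitable norm.

On the other hand, (C1) would make $(t+1)I-t\tau\hat N$ an M-matrix. If $v$ is a Perron vector of $|N|$, then $\hat N(v;v)=(v;v)$. So (C1) fails once $t\tau\ge t+1$. □

For a Z-matrix, $K_\infty=\operatorname{diag}(A-I,A+I)$, so (C1) says that $A-I$ is an M-matrix. From a low initial guess, only the second block matters. The monotone iteration and the least element below follow classical arguments [5, 14]. The point to note is that the rate is geometric without any nondegeneracy assumption.

**Theorem 4.** *Let $A+I$ be an M-matrix and let (1) be solvable. Then (1) has a least solution $x^*$, and $x^*\ge(A+I)^{-1}b$. Let $S$ be the signature matrix with entry $1$ exactly where $x_i^*>0$, and put $H=(D-S-E)^{-1}F$. Then $\rho(H)<1$, and*

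$$0\le x^*-x^{(k)}\le H^k(x^*-x^{(0)})\qquad\text{whenever }x^{(0)}\le x^* .$$

*GGS also converges to $x^*$ if $x^{(0)}\le y$ for some $y$ with $Ay-|y|>b$.*

*Proof.* Since $E,F\ge0$, parts (a) and (c) of Lemma 4 hold, with the same proofs, for $T$ and $f(x)=Ax-|x|-b$. Put $\underline x=(A+I)^{-1}b$. Because $f(x)\le(A+I)x-b$, we have $f(\underline x)\le0$, and $f(y)\ge0$ implies $y\ge\underline x$. So $T^k(\underline x)$ increases to a solution $x^*$ that lies below every $y$ with $f(y)\ge0$.

If $A-S$ were not an M-matrix, Lemma 2 would give $0\ne d\ge0$ with $f(x^*-td)=-t(A-S)d\ge0$ for small $t>0$. This contradicts the minimality of $x^*$. Hence $\rho(H)<1$.

If $x^{(0)}\le x^*$, then all $x^{(k)}\le x^*$. For $x\le x^*$ we have $g(x^*)-g(x)\ge(D-S)(x^*-x)$. Therefore

$$(D-S-E)(x^*-x^{(k+1)})\le F(x^*-x^{(k)}),$$

which proves the bound.

Finally let $f(y)>0$. The sequence $T^k(y)$ decreases to a solution $\bar x\ge x^*$. By concavity, $f(x^*+t(y-x^*))>0$ for $0<t\le1$. Lemma 4(c) then gives $\bar x\le x^*$ on letting $t\to0$. The orbit of any $x^{(0)}\le y$ lies between those of $\min(x^{(0)},x^*)$ and $y$, and both tend to $x^*$. □

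## 4 The preconditioned method

Let $P_\beta=D+\beta F$, and split $P_\beta A=\tilde D-\tilde E-\tilde F$ in the same way as $A$. The PGGS iteration is

$$(\tilde D-\tilde E)x^{(k+1)}-D|x^{(k+1)}|=\tilde Fx^{(k)}+\beta F|x^{(k)}|+P_\beta b. \tag{7}$$

The term $\beta F|x^{(k)}|$ carries a minus sign in [6, Eq. (21)] and a plus sign in [6, Eq. (31)]. The plus sign is the one that makes solutions of (1) fixed points.

The convergence result [6, Theorem 5] requires a Z-matrix, a sufficiently small $\beta$, and a further norm inequality. We show that the $H_+$ hypothesis alone suffices, for

$$0\le\beta\le\beta^*:=\min\Bigl\{\frac{a_ia_j}{a_j^2-1}:\ i<j,\ a_{ij}\ne0\Bigr\}.$$

Here $\beta^*=\infty$ if $F=0$, and $\beta$ is always finite.

Let $\mathcal L(\cdot)$ denote the lower triangular part, including the diagonal, and $\mathcal U(\cdot)$ the strictly upper triangular part. For a positive diagonal matrix $\Delta=\operatorname{diag}(\delta_i)$, put

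$$M_\beta=D\Delta-D|E|-\beta\mathcal L(|F||E|),$$

$$Q_\beta=D|F|-\beta|F|\Delta+\beta|F|^2+\beta\,\mathcal U(|F||E|),$$

and $r_\beta=\rho(M_\beta^{-1}Q_\beta)$. The next lemma is in the spirit of the linear comparison results in [8, 10].

**Lemma 6.** *Let $C=\Delta-|N|$ be an M-matrix, and let $\beta\ge0$ satisfy $\beta\delta_j<a_i$ whenever $F_{ij}\ne0$. Then $M_\beta$ is an M-matrix, $Q_\beta\ge0$, and $r_\beta\le r_0<1$. Moreover, $r_\beta<r_0$ if $\beta>0$, $A$ is irreducible and $|F|^2+\mathcal L(|F||E|)\ne0$.*

*Proof.* Clearly $Q_\beta\ge0$ and $M_\beta-Q_\beta=(D+\beta|F|)C$. If $v>0$ and $Cv>0$, then $M_\beta v>0$. So $M_\beta$ is an M-matrix, and $r_0<1$ by Lemma 1(b).

For $0<\lambda<1$, put $C_\lambda=\Delta-|E|-\lambda^{-1}|F|\le C$. Expanding both sides shows that

$$M_\beta-\lambda^{-1}Q_\beta=DC_\lambda+\frac\beta\lambda\Bigl(|F|C+(1-\lambda)\mathcal L(|F||E|)\Bigr). \tag{8}$$

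If $r_0<\lambda<1$, there is $v>0$ with $Cv\ge C_\lambda v>0$. Hence (8) is an M-matrix, and $r_\beta<\lambda$. This proves $r_\beta\le r_0$.

Now assume the additional hypotheses. The function $\lambda\mapsto\rho(\Delta^{-1}(|E|+\lambda^{-1}|F|))$ is continuous, and it is less than one exactly for $\lambda>r_0$. It tends to infinity as $\lambda\to0$, because the graph of $N$ has a cycle and every cycle uses an entry of $F$. So $r_0>0$, and the function equals one at $r_0$.

The Perron-Frobenius theorem gives $v>0$ with $C_{r_0}v=0$, that is, $Cv=(r_0^{-1}-1)|F|v$. By (8),

$$(M_\beta-r_0^{-1}Q_\beta)v=\frac{\beta(1-r_0)}{r_0}\Bigl(r_0^{-1}|F|^2+\mathcal L(|F||E|)\Bigr)v,$$

which is nonnegative and nonzero. The Z-matrix on the left has a negative entry wherever $N$ has a nonzero one, so it is irreducible. Lemma 1(c) and (b) give $r_\beta<r_0$. □

**Theorem 5.** *Let $A-I$ be an $H_+$-matrix, let $0\le\beta\le\beta^*$, and take $\Delta=D-I$.*

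*(a) PGGS is well defined, and for all $b$ and $x^{(0)}$,*

$$|x^{(k)}-x^*|\le c\,(M_\beta^{-1}Q_\beta)^k|x^{(0)}-x^*|,$$

*where $c$ depends only on $A$ and $\beta$. Moreover $r_\beta\le r_0<1$, with $r_\beta<r_0$ under the additional hypotheses of Lemma 6.*

*(b) If $A$ is a Z-matrix, then $r_\beta$ and $r_0$ are the maxima of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over $b$ and $x^{(0)}$, for PGGS and GGS respectively.*

*(c) The bound $\beta^*$ is sharp. For any $a_1,a_2>1$ and any $\beta>a_1a_2/(a_2^2-1)$, there is an AVE of order two with these diagonal entries, and with $A-I$ an M-matrix, for which PGGS is well defined and has a cycle of length two.*

*Proof.* (a) The solution $x^*$ exists by Corollary 1. If $F_{ij}\ne0$, then $\beta(a_j-1)\le a_ia_j/(a_j+1)<a_i$, so Lemma 6 applies.

Put $q_i=(|F||E|)_{ii}$ and $m_i=a_i(a_i-1)-\beta q_i$. The $m_i$ are the diagonal entries of $M_\beta$, so they are positive. Row $i$ of (7) requires inverting $t\mapsto a_ig_i(t)-\beta(FE)_{ii}t$, whose slopes are at least $m_i$. Thus PGGS is well defined.

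Let $\varepsilon^{(k)}=x^{(k)}-x^*$, and write $g(x^{(k)})-g(x^*)=\Gamma_k\varepsilon^{(k)}$, where $\Gamma_k=\operatorname{diag}(\gamma_i^k)$ and $a_i-1\le\gamma_i^k\le a_i+1$. From (7),

$$\bigl(D\Gamma_{k+1}-DE-\beta\mathcal L(FE)\bigr)\varepsilon^{(k+1)}=\bigl(DF-\beta F\Gamma_k+\beta F^2+\beta\,\mathcal U(FE)\bigr)\varepsilon^{(k)}. \tag{9}$$

The slope $\gamma_j^k$ on the right also occurs on the left in the preceding step. We exploit this by weighting the error:

$$y_i^{(k)}:=\frac{a_i\gamma_i^k-\beta q_i}{m_i}\,|\varepsilon_i^{(k)}|\ \ge\ \frac{\gamma_i^k}{a_i-1}\,|\varepsilon_i^{(k)}|\ \ge\ |\varepsilon_i^{(k)}|. \tag{10}$$

For $F_{ij}\ne0$, the condition $\beta\le\beta^*$ says that $\beta$ is at most the midpoint of the interval $[a_i/(a_j+1),\,a_i/(a_j-1)]$. This interval contains $a_i/\gamma_j^k$. Hence $|a_i/\gamma_j^k-\beta|\le a_i/(a_j-1)-\beta$, and by (10),

$$|a_i-\beta\gamma_j^k|\,|\varepsilon_j^{(k)}|\le\bigl(a_i-\beta(a_j-1)\bigr)y_j^{(k)}. \tag{11}$$

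The diagonal term in row $i$ of (9) has modulus at least $m_iy_i^{(k+1)}$. Estimate the terms from $DF-\beta F\Gamma_k$ by (11), and all other terms by (10). This gives $M_\beta y^{(k+1)}\le Q_\beta y^{(k)}$. The bound follows with $c=\max_i(1+2a_i/m_i)$.

(b) Choose $b=(A-I)e$, so that $x^*=e$. Near $x^*$, the error iteration (9) is linear with matrix $M_\beta^{-1}Q_\beta$. A small initial error along a Perron eigenvector attains $r_\beta$. GGS is the case $\beta=0$.

(c) Take

$$A=\begin{pmatrix}a_1&-p\\-1&a_2\end{pmatrix},\qquad p=\frac{a_1(a_1-1)}{2\beta-a_1/(a_2+1)} .$$

Since $2\beta>a_1/(a_2-1)+a_1/(a_2+1)$, we have $0<p<(a_1-1)(a_2-1)$. So $A-I$ is an M-matrix. Also $m_1=p(\beta-a_1/(a_2+1))>0$ and $m_2=a_2(a_2-1)>0$, so PGGS is well defined.

Choose $b$ so that $x^*=(1,-1)^T$. Near $x^*$, equation (9) becomes

$$m_1\varepsilon_1^{(k+1)}=p\bigl(a_1-\beta(a_2+1)\bigr)\varepsilon_2^{(k)},\qquad (a_2+1)\varepsilon_2^{(k+1)}=\varepsilon_1^{(k+1)} .$$

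Hence $\varepsilon_2^{(k+1)}=-\varepsilon_2^{(k)}$. □

Part (b) compares worst cases. For smaller $\beta$, one can also compare the methods on a single equation. Let $A-I$ be an M-matrix, and suppose that $x^*$ has no zero component. Then the local iteration matrix of PGGS is $M_\beta^{-1}Q_\beta$ with $\Delta=D-\operatorname{diag}(\operatorname{sign}x^*)$. If $0\le\beta<a_i/(a_j+1)$ whenever $F_{ij}\ne0$, Lemma 6 shows that its spectral radius is at most that for GGS.

## 5 Examples

The following examples are worked out exactly and involve no machine computation.

**Example 1.** Let $A=aI+C$, where $a>1$ and $C\ge0$ has zero diagonal. Then

$$K_\infty=K_\emptyset=\begin{pmatrix}(a-1)I&-C\\-C&(a+1)I\end{pmatrix}.$$

By Lemma 1(b), this is an M-matrix exactly when $\rho(C)<\sqrt{a^2-1}$. Under this condition, Corollary 1 gives geometric convergence for every $b$ in the full-dimensional cone $\{(A+I)x:x\le0\}$.

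The $H_+$ condition is $\rho(C)<a-1$. The ratio of the two bounds is $\sqrt{(a+1)/(a-1)}$, which is unbounded as $a\to1$. If the graph of $C$ is bipartite, Theorem 1(b) shows that the new bound is optimal. If in addition $C$ is symmetric and $\rho(C)>a-1$, then $A-I$ is indefinite, so the positive definite theory does not apply either.

**Example 2.** Here (C2) decides the outcome. Let

$$A=\begin{pmatrix}2&3/2\\-3/2&2\end{pmatrix},\qquad x^*=(\xi,-\eta)^T,\quad \xi,\eta>0 .$$

Both singular values of $A$ equal $5/2$, so the solution is unique. Neither GGS theorem in [6] applies. A direct computation gives $\rho(G(I))=\rho(G(S_*))=3/4$, so (C1) holds. For $w\ge0$, the equation $\Phi(z^*+w)=0$ reads

$$w_1=\tfrac32w_4,\quad w_2+2\min(w_2,\eta)=\tfrac32w_1,\quad w_3+2\max(w_3-\xi,0)=\tfrac32w_2,\quad 3w_4=\tfrac32w_3 .$$

With $s=w_3$, this reduces to

$$\max\bigl(\tfrac9{16}s,\ \tfrac{27}{16}s-3\eta\bigr)=\max(s,\ 3s-2\xi).$$

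There is a positive root exactly when $11\xi\ge48\eta$. By Theorem 1, GGS converges to $x^*$ from every initial guess if and only if $11\xi<48\eta$. In that case the infimum of the geometric factors is $3/4$.

For instance, $(\xi,\eta)=(48,11)$ gives $b=(31.5,-105)^T$, and GGS can alternate between $(84,21)^T$ and $(0,-35)^T$. The solution is locally attracting for all $\xi,\eta>0$, so linearization does not detect this threshold.

**Example 3.** In [6, Example 4], $A=L+\mu I$, where $L$ is the five-point Laplacian on an $m\times m$ grid and $\mu\in\{0,-0.5,-0.9\}$. There GGS is started from zero, and failures are reported on the larger grids.

For $m\ge4$, the theory of consistently ordered matrices [15] gives

$$\rho(G(I))=\Bigl(\frac{4\cos(\pi/(m+1))}{3+\mu}\Bigr)^2>1 .$$

By Theorem 1(c), there is no $b$ for which all initial guesses lead to a common limit.

However, $A+I$ is an M-matrix and $(A+I)e\ge(1+\mu)e$. So the vector $x^{(0)}=-\|b\|e/(1+\mu)$ satisfies $x^{(0)}\le(A+I)^{-1}b$. By Theorem 4, GGS converges at a geometric rate from this vector, for every $m$ and every $b$ for which (1) is solvable. The limit is the least solution, which need not be the vector used to construct $b$.

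## 6 Conclusion

For matrices with diagonal entries greater than one, we have replaced the $H_+$ hypothesis for GGS by a weaker criterion that depends on $b$ and can be tested in $O(n^4)$ operations. For sweep-balanced matrices, the criterion is necessary and sufficient for global geometric convergence and comes with the exact factor. Under the $H_+$ hypothesis, we have also found a sharp parameter range for PGGS, and for M-matrices we have compared its worst-case factor with that of GGS.

We have not treated nongeometric convergence in the borderline case $\rho(G(I))=1$. We have also not analyzed PGGS on particular matrices with $\beta>\beta^*$, a range used in many of the experiments of [6].
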